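# ACCURATE LINEAR RELAXATIONS OF MATCHING-CONSTRAINED CVaR WITH LARGE GROUPS NEED $2^{n-o(n)}$ INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent method for checking descent in robust learning bounds the worst conditional value-at-risk (CVaR) over the perfect matchings of an $n\times n$ grid of data groups. It uses a small linear program with one shared threshold and an exact dynamic program over $2^n$ column subsets. We ask whether a better linear program lies between them. Consider relaxations whose constraints do not depend on the losses, and losses in $[0,1]$. For every tail mass in $(0,1)$ and every $\epsilon\in(0,1)$, we prove that there is $\delta>0$ such that error $\delta/n$ requires $(2-\epsilon)^n$ inequalities, once $n$ and the group size exceed a constant. Neither the order of the error nor the base can be increased: one threshold has error $O(1/n)$, and the dynamic program yields an exact formulation of size $2^n$ up to polynomial factors. The proof also shows that the worst-case extension complexity of exact-weight bipartite matching has exponential base tending to two as the bound on the weights grows. The previous lower bound was $2^{\Omega(n)}$. Our constants are not explicit.

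## 1 INTRODUCTION

Anonymous (2026) studies training rules that accept an update only after verifying that it lowers a discrete tail risk. In the main setting, the data form an $n\times n$ grid of groups, and a retained collection takes one group from each row and column. The convex-hull relaxation gives a cheap upper bound on the risk. When bounds are inconclusive, the method calls a dynamic program (DP) indexed by sets of columns. That paper identifies the exponential growth of this DP as a limit on scale. We study whether a stronger linear relaxation could replace it.

The size of a linear formulation is governed by the nonnegative rank of a slack matrix (Yannakakis, 1991; Braun et al., 2015). Rothvoss (2017) proved a $2^{\Omega(n)}$ bound for matchings in general graphs. It extends to approximations (Braun & Pokutta, 2015; Sinha, 2018) and to semidefinite formulations (OpenAI, 2026). The closest result is due to Jia et al. (2023), who prove a $2^{\Omega(n)}$ bound for bipartite matchings with a prescribed number, or parity, of red edges. Nägele et al. (2026) study the facets of the parity polytope. These size bounds leave the constant in the exponent undetermined. They do not exclude a formulation of size $1.1^n$, which would change the reach of exact checking considerably.

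Our key observation concerns a family of valid inequalities modulo a large prime. Certain tail selections miss equality through many small deviations, and repairing half of their total restores equality. Each term of a nonnegative factorization must therefore obstruct about half of the repairs. The DP does so by fixing the columns used by half of the rows, at a cost of one bit per row. We show that no factorization can pay less.

Our contributions are as follows.

- We prove that the subset DP attains the optimal exponential base among loss-independent linear formulations, as the group size grows.
- We show that the same size is needed for error $o(1/n)$, whereas one shared threshold has error $O(1/n)$.
- We obtain the base $2-\epsilon$ for exact-weight bipartite matching with weights bounded in terms of $\epsilon$.

## 2 LINEAR RELAXATIONS OF THE DISCRETE RISK

### 2.1 Matching retention and the size of a relaxation

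Cell $(a,b)$ contains $s$ observations with losses $\ell_{abv}\in[0,1]$. Fix a tail mass $\beta\in(0,1)$ and put $\alpha=\beta ns$. We omit the regularizer, which shifts all values equally. For a permutation $\pi$ and a threshold $t$, the variational form of CVaR (Rockafellar & Uryasev, 2000) gives

$$F_\pi(t)=t+\frac1\alpha\sum_{a,v}[\ell_{a\pi(a)v}-t]_+,\qquad V_{\rm D}=\max_\pi\min_tF_\pi(t),\qquad V_{\rm H}=\min_t\max_\pi F_\pi(t).$$

Thus $\alpha V_{\rm D}$ is the largest sum of $\alpha$ losses within one matching, with a fractional last observation if needed.

A *linear relaxation with error $e$* consists of a polyhedron $Q$, in any dimension, and a linear map $w$ such that

$$V_{\rm D}(\ell)\le V_Q(\ell):=\max_{\xi\in Q}\langle\ell,w(\xi)\rangle\le V_{\rm D}(\ell)+e\qquad\text{for all }\ell\in[0,1]^{n^2s}.$$

Both $Q$ and $w$ may depend on $n,s,\beta$, but not on $\ell$. The *size* is the number of inequalities defining $Q$. Equations are free, and no symmetry is assumed.

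### 2.2 What a larger relaxation can achieve

**Theorem 1 (Base two is necessary).** *For every $\beta,\epsilon\in(0,1)$, there are $\delta>0$ and $n_0$ such that, whenever $n,s\ge n_0$, every linear relaxation with error $\delta/n$ has size at least $(2-\epsilon)^n$.*

The two tools of Anonymous (2026) show that this is sharp.

**Proposition 2 (The two upper bounds).** *The value $V_{\rm H}$ is a linear relaxation of size $O(n^2s)$ with error $4/(\beta n)$. There is a linear relaxation of size $O(n^2s^22^n)$ with error zero.*

Suppose $\beta$ is fixed, $s\to\infty$, and $s=2^{o(n)}$. The smallest relaxation with any prescribed error $o(1/n)$ then has size $2^{n+o(n)}$.

**Consequence for descent.** Suppose the current risk is known. One threshold verifies every decrease larger than $4/(\beta n)$. Under the conditions of Theorem 1, every relaxation smaller than $(2-\epsilon)^n$ has an endpoint at which it fails to verify a decrease of $\delta/n$.

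## 3 FROM TAIL SELECTION TO LABELS

### 3.1 A slack matrix modulo a prime

Let $q$ be prime. A *labeling* $L$ assigns $x_a\in\mathbb Z_q$ to each row and $y_b\in\mathbb Z_q$ to each column, with total zero. Let $r_{ab}\in\{0,\dots,q-1\}$ represent $x_a+y_b$. A *selection* $\Pi=(\pi,c)$ consists of a permutation and counts $c_a\in\{0,\dots,q-1\}$ with $\sum_ac_a\equiv-1\pmod q$. The *deviation* of a matching edge is $c_a-r_{a\pi(a)}$. Define

$$\gamma(d)=\max\{d,-(q-1)d\},\qquad S(L,\Pi)=\frac1q\Big(\sum_a\gamma(c_a-r_{a\pi(a)})-(q-1)\Big).$$

Since $\gamma(d)\ge0$ and $\gamma(d)\equiv d\pmod q$, each entry is a nonnegative integer. The inequality $S\ge0$ is a group cut in the sense of Gomory (1969). The labels generalize the binary labels of Jia et al. (2023).

Write $\operatorname{rank}_+$ for nonnegative rank, and $S+\rho$ for the matrix with $\rho$ added to every entry.

**Theorem 3 (Nonnegative rank).** *For every $\epsilon\in(0,1)$ and every sufficiently large prime $q$, there are $\rho_0>0$ and $n_0$ such that*

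$$\operatorname{rank}_+(S+\rho)\ge(2-\epsilon)^n\qquad(n\ge n_0,\ 0\le\rho\le\rho_0).$$

**Corollary 4 (Exact-weight matching).** *Fix $\epsilon\in(0,1)$ and a sufficiently large prime $q$. Join each of $n$ rows to each of $n$ columns by $q$ parallel edges, of weights $0,\dots,q-1$. For all large $n$, there is a target $k$ such that the convex hull of the perfect matchings of weight $k$ has extension complexity at least $(2-\epsilon)^n$. For every target, it is $O(n^2q^22^n)$.*

### 3.2 Why one bit per row is necessary

We sample an entry whose deviations are small, nonnegative, and sum to $2q-1$. We then sample a term of a supposed small factorization at that entry. An information inequality limits what this term reveals about the labels and the matching. As $n\to\infty$, its response to label changes is described by a conserved quantity in an abelian group.

This quantity could record whether the deviations sum to $2q-1$ or to $q-1$. The next lemma excludes that possibility when the information cost is below one bit per row. Norms and convolutions use the uniform probability measure on $\mathbb Z_q$.

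**Lemma 5 (Rigidity above one half).** *Fix $\eta>0$ and let $q$ be a sufficiently large prime. Let $\phi,\psi$ map sets $X,Y\subseteq\mathbb Z_q$ into an abelian group. Let $C$ contain those $c$ for which $\phi(x)+\psi(y)$ takes at most one value over $x+y=c$. Suppose $f,g\ge0$ are supported on $X,Y$ and*

$$\|f\|_2=\|g\|_2=1,\qquad\|\mathbf 1_C\,(f*g)\|_2^2\ge\tfrac12+\eta.$$

*Then $|X|\ge2$ and $\phi(x')-\phi(x)=(x'-x)\theta$ for all $x,x'\in X$, where $q\theta=0$.*

Label changes with a common slope $\theta$ can be combined whenever their sum vanishes modulo $q$. A counting argument shows that such changes can repair more than half of the total deviation. The sampled term is then positive at a zero entry, a contradiction. Sections A.4–A.8 give the full argument.

## 4 DISCUSSION

Among loss-independent linear programs, improving the order of the shared-threshold error costs as much as the subset DP, up to subexponential factors. An exponentially faster exact check must use something else, such as loss-dependent branching or cuts, or algebraic methods for exact matching (Mulmuley et al., 1987). Theorem 1 does not bound the running time of those approaches or the size of semidefinite programs.

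The proof uses compactness, so it gives no numerical values for $\delta$ or $n_0$. In particular, it makes no claim about $12\times12$ grids. It also needs large groups. The optimal base for a small fixed group size, or for red–blue exact matching, is not determined here.

## A FULL PROOFS

We first prove the upper bounds and reduce the other claims to Theorem 3. We then prove Lemma 5 and Theorem 3.

### A.1 Notation and standard tools

Logarithms are natural, $H$ and $I$ denote entropy and mutual information, and $H_N=\sum_{t\le N}1/t$. Rows and columns are both called vertices. We use the following results.

- **Pollard (1974).** Let $A,B\subseteq\mathbb Z_q$ with $q$ prime, and let $r(c)$ count the representations $c=a+b$. For integers $0\le\tau\le\min\{|A|,|B|\}$,
$$\sum_c\min\{\tau,r(c)\}\ge\tau\min\{q,|A|+|B|-\tau\}.$$
The case $\tau=1$ is the Cauchy–Davenport theorem.
- **Kneser** (see Tao & Vu, 2006). If finite nonempty subsets of an abelian group satisfy $|A+B|<|A|+|B|-1$, then $A+B$ is invariant under a nontrivial subgroup.
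- **Beckner (1975).** For nonnegative functions on $\mathbb R$,
$$\iint f(x)g(y)h(x+y)\,dx\,dy\le\tfrac{\sqrt3}2\|f\|_{3/2}\|g\|_{3/2}\|h\|_{3/2}.$$
- **De Finetti** (see Kallenberg, 2005). Suppose an infinite sequence in a Polish space is exchangeable given some side information. Given also its limiting empirical law, the sequence is i.i.d. with that law.

### A.2 Proof of the two upper bounds

**One threshold.** The hull program maximizes $\langle\ell,u\rangle$ over doubly stochastic $z$ and weights $0\le u_{abv}\le z_{ab}/\alpha$ summing to one. It has size $O(n^2s)$. Its value is $V_{\rm H}$ by CVaR duality and the minimax theorem (Anonymous, 2026, Section B.9).

We bound its error by patching matchings, as in Berger et al. (2011). Let $t\in[0,1]$ attain $V_{\rm H}$, and give each cell the score $\sum_v[\ell_{abv}-t]_+\in[0,s]$. The one-sided derivatives at $t$ supply two maximum-score matchings. The first has at most $\alpha$ losses above $t$. The second has at least $\alpha$ losses at or above $t$.

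Optimal assignment potentials $p_a,p'_b$ are tight on both matchings. If $(a,b')$ and $(a',b)$ lie in one of them, then

$$p_a+p'_b=(p_a+p'_{b'})+(p_{a'}+p'_b)-(p_{a'}+p'_{b'})\le2s.$$

Pass from the first matching to the second by swapping columns of two rows at a time, following each alternating cycle. Each intermediate matching has at most one cell outside their union. Its score is therefore within $2s$ of the maximum.

The first matching on this path with at least $\alpha$ losses at or above $t$ has at most $\alpha+2s$ losses above $t$. Its tail sum is at least $\alpha t$ plus its score minus $2s$. Hence $\alpha V_{\rm D}\ge\alpha V_{\rm H}-4s$.

**The dynamic program.** A DP state records the columns used by the first rows, the number of full tail observations, and whether the fractional observation has been used. A transition chooses the next cell and its tail weight. There are $O(n^2s^22^n)$ transitions.

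Following Martin et al. (1990), take the polytope of unit flows through this acyclic graph. For each cell and each possible tail weight $j$, let $p$ be the total flow on the corresponding transitions. Introduce $0\le u_v\le p$ with $\sum_vu_v=jp$, contributing $\sum_v\ell_{abv}u_v/\alpha$ to the objective. Maximizing over these variables gives each transition its DP reward. The optimum is $V_{\rm D}$. □

### A.3 From relaxations to factorizations

**Proof of Theorem 1.** Take $q$ and $\rho_0$ from Theorem 3 with $\epsilon/2$. Put $h=\lfloor\min\{\beta,1-\beta\}s/q\rfloor$ and $\tau=q^{-2}$. Fix one of the at most $n$ possible totals $k=\sum_ac_a$. Since $hnq\le\lfloor\alpha\rfloor\le n(s-hq)$, there are integers $0\le p_a\le s-hq$ with

$$h(n+k)+\sum_ap_a=\lfloor\alpha\rfloor.$$

For a labeling $L$, define losses $\ell^L$ in cell $(a,b)$ as follows. The first $h$ equal $1-(q-1)r_{ab}\tau$, the next $p_a+hr_{ab}$ equal $q\tau$, and the rest are zero. Every positive loss is at least $q\tau$. The cell's score at threshold $\tau$ is $h(1-\tau)+p_a(q-1)\tau$, independently of $b$ and $L$. Let $W$ be $\lfloor\alpha\rfloor\tau$ plus the sum of these scores over the rows.

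Select $\lfloor\alpha\rfloor$ observations within a matching, including $i$ zero losses and omitting $j$ positive ones. Their sum is at most $W-\tau(i+(q-1)j)$. Moreover,

$$i-j=h\Big(k-\sum_ar_{a\pi(a)}\Big)\equiv-h\pmod{hq}.$$

Thus $j\ge h$ or $i\ge h(q-1)$. Allowing for the fractional observation, a relaxation with error $\delta/n$ satisfies

$$V_Q(\ell^L)\le U:=\frac{W-\tau h(q-1)+1}{\alpha}+\frac\delta n.$$

For a selection $\Pi$ of total $k$, let $u_\Pi$ put weight $1/\alpha$ on the first $h+p_a+hc_a$ observations of cell $(a,\pi(a))$. Direct substitution gives

$$U-\langle\ell^L,u_\Pi\rangle=\frac h{q\alpha}\big(S(L,\Pi)+\rho\big),\qquad\rho=\frac qh(1+\delta\beta s).\tag{1}$$

For small $\delta$ and all large $s$, we have $\rho\le\rho_0$.

We now apply the standard factorization argument. For every $\ell\ge0$, we have $\langle\ell,u_\Pi\rangle\le V_Q(\ell)$. Separation therefore gives $\xi_\Pi\in Q$ with $w(\xi_\Pi)\ge u_\Pi$. The left side of (1) equals

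$$\big[U-V_Q(\ell^L)\big]+\big[V_Q(\ell^L)-\langle\ell^L,w(\xi_\Pi)\rangle\big]+\langle\ell^L,w(\xi_\Pi)-u_\Pi\rangle.$$

The first term has nonnegative rank at most one. By duality, the second is a nonnegative combination of the slacks of $\xi_\Pi$, with coefficients depending only on $L$. The third has nonnegative rank at most $n^2(q+2)$, because the losses are constant on $q+2$ fixed blocks in each cell. Summing over $k$ yields

$$(2-\epsilon/2)^n\le n\big(\operatorname{size}(Q)+1+n^2(q+2)\big),$$

which proves the theorem for large $n$. □

**Proof of Corollary 4.** Give the edge of weight $c$ between $a$ and $b$ the cost $\gamma(c-r_{ab})$. The columns of $S$ with total $k$ then record slacks of valid inequalities for the polytope with target $k$. Their nonnegative rank is at most its extension complexity plus one. There are at most $n$ such targets, so Theorem 3 with $\epsilon/2$ gives the lower bound. The upper bound is the flow polytope whose states record a column set and a total weight. □

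### A.4 Proof of the rigidity lemma

**The three sets are large.** Maximize $T=\mathbb E_{x,y}f(x)g(y)h(x+y)$ over nonnegative unit vectors supported on $X,Y,C$. By assumption, $T^2\ge1/2+\eta$. At a maximum, $h=\mathbf 1_C(f*g)/T\le\sqrt2$. The same bound holds for $f$ and $g$.

Suppose $|X|+|Y|+|C|\le2q+1$, and take subsets of respective sizes $i,j,k$. If these sizes satisfy the triangle inequalities, apply Pollard's theorem with $\tau=\lceil(i+j-k)/2\rceil$. Since $i+j-\tau\le q$, the number of solutions of $x+y=c$ in the subsets is at most

$$\tau k+ij-\tau(i+j-\tau)\le ij-\tfrac14(i+j-k)^2+\tfrac14.$$

Otherwise it is at most the product of the two smallest sizes. In either case, it exceeds by at most $1/4$ the corresponding integral for centered real intervals of lengths $i,j,k$.

Let $f^*,g^*,h^*$ be the symmetric decreasing rearrangements on $\mathbb R$, with each residue given length $1/q$. Integrate the preceding bound over level sets, then apply Beckner's and Hölder's inequalities:

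$$T\le\iint f^*(x)g^*(y)h^*(x+y)\,dx\,dy+O(q^{-2})\le\frac{\sqrt3}2\Big(\frac{|X||Y||C|}{q^3}\Big)^{1/6}+O(q^{-2}).$$

The arithmetic–geometric mean inequality gives $T^2\le1/2+O(1/q)$, a contradiction. Hence $|X|+|Y|+|C|\ge2q+2$, and each set has at least two elements.

**A coloring fact.** Suppose $A,B\subseteq\mathbb Z_q$ are colored so that $a$ and $b$ have equal colors whenever $a+b\in D$. If

$$|A|+|D|>q\qquad\text{and}\qquad|A|+|B|+2|D|>2q+2,\tag{2}$$

then $B$ has at most one color. Indeed, the first inequality shows that each color of $B$ occurs in $A$. If $B$ had two, split both sets into one of these colors and the rest. All four parts are nonempty, and both mixed sumsets avoid $D$. Cauchy–Davenport gives $|A|+|B|-2\le2(q-|D|)$, contradicting (2).

**The maps are affine.** Put $Z=-C$. By the definition of $C$, we have three maps satisfying

$$\phi_X(x)+\phi_Y(y)+\phi_Z(z)=0\qquad\text{whenever }x+y+z=0.$$

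We show that all three are affine, so we may rename the sets to have $|X|\ge|Y|\ge|Z|$.

Fix $t$. Color $x\in X\cap(X-t)$ by $\phi_X(x+t)-\phi_X(x)$, and color $Y\cap(Y-t)$ in the same way. The colors agree whenever $x+y\in-Z-t$. The colored sets have sizes at least $2|X|-q$ and $2|Y|-q$, so (2) holds. Thus $\phi_Y(y+t)-\phi_Y(y)$ depends only on $t$.

Let $\widetilde Y$ be the graph of $\phi_Y$. Since $2|Y|\ge q+2$, the set $\widetilde Y-\widetilde Y$ is the graph of a function on $\mathbb Z_q$, and it has $q<2|Y|-1$ elements. By Kneser's theorem it contains a nontrivial subgroup. This subgroup projects injectively to $\mathbb Z_q$, so it is the whole graph. Hence $\phi_Y$ is affine, with a slope $\theta$ satisfying $q\theta=0$.

Subtract this slope from all three maps and absorb constants, so that $\phi_Y=0$. Then $\phi_X(x)=-\phi_Z(z)$ whenever $x+z\in-Y$. Apply (2) with $D=-Y$ and both orders of $X,Z$. Both remaining maps are constant. □

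### A.5 A local limit of small factorizations

The rest of the appendix proves Theorem 3. Define $\eta>0$ by $1/(2-\epsilon)=1/2+3\eta$. Choose $K$ and then $N$ so that

$$\frac3{\sqrt K}+\frac{5(K+1)}{H_N}\le\eta,\qquad\text{and put}\quad\nu(t)=\frac1{tH_N}\quad(1\le t\le N).\tag{3}$$

Let $q\ge2N$ be a prime that is large in terms of these constants. Set $m_t=\lfloor(2q-1)\nu(t)/t\rfloor$ for $2\le t\le N$, and choose $m_1$ so that $\sum_ttm_t=2q-1$. Let $z_1,\dots,z_m$ list $m_t$ copies of each $t$, and put $z_i=0$ for $i>m$.

Suppose Theorem 3 fails for this $q$. Along a sequence with $n\to\infty$ and $\rho\to0$, there are then nonnegative factorizations

$$\frac{S(L,\Pi)+\rho}{1+\rho}=\sum_RA_R(L)B_R(\Pi)\tag{4}$$

with fewer than $(2-\epsilon)^n$ terms. An entry with at most $k$ nonzero deviations is at most $qk$.

**States.** The limit lives on an infinite matching $e_i=(a_i,b_i)$, $i\ge1$. Its first $m$ edges are the *core*, and the others are the *bulk*. An *increment* $\Delta$ is a finitely supported map from vertices to $\mathbb Z_q$. The *slide* $td_e$ adds $t$ at the row of $e$ and subtracts $t$ at its column. *Repairing* core edge $e_i$ adds $z_i$ at $b_i$.

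A *state* $\omega=(L,\mathsf A)$ consists of vertex labels and a nonnegative function of increments. We require $\mathsf A(0)=1$, and $\mathsf A(\Delta)=0$ unless $\Delta$ sums to zero. When $\mathsf A(\Delta)>0$, moving by $\Delta$ gives the state

$$\omega^\Delta=\big(L+\Delta,\ \mathsf A(\Delta+\cdot)/\mathsf A(\Delta)\big).$$

A *score* is a nonnegative measurable function $\Xi_{ab}(\omega)$ of a bulk row and a bulk column. It must commute with finite permutations of the bulk rows and, separately, of the bulk columns. Write $\Xi_{\rm on}$ for its value at $(a_{m+1},b_{m+1})$ and $\Xi_{\rm off}$ for its value at $(a_{m+1},b_{m+2})$.

**Lemma 6 (Local limit).** *There are a random state and constants $I_1,I_2\ge0$, with $I_1+I_2\le\log(2-\epsilon)$, that have the following properties.*

1. *The bulk edges are exchangeable. Almost surely, $\mathsf A(\Delta)=0$ whenever $\Delta$ repairs core edges whose deviations sum to $q$.*
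2. *Almost surely, $\mathsf A(\Delta+td_e)=\mathsf A(\Delta)\mathsf A(td_e)$ for every bulk edge $e$, every $t$, and every $\Delta$ vanishing on $e$.*
3. *Let $\Delta$ have sum zero and be supported on $k$ bulk edges. There is a measure $\mathbb Q_\Delta$ of mass at most $16q(m+k)$ such that, for all measurable $\Phi\ge0$,*
$$\mathbb E[\mathsf A(\Delta)\Phi(\omega^\Delta)]\le\int\Phi\,d\mathbb Q_\Delta.$$
*It is invariant under finite permutations of edges that preserve the residues $z_i-\Delta(a_i)-\Delta(b_i)$. For a slide, it can be taken to be the law of $\omega$.*
4. *For every bulk edge, $\mathbb E\log\big(q^{-1}\sum_t\mathsf A(td_e)\big)=-I_1$.*
5. *Every score with $\Xi_{\rm on}\ge1/q$ satisfies $\mathbb E\log\Xi_{\rm on}\le I_2+\log\mathbb E\,\Xi_{\rm off}$.*

*Proof.* **Construction.** A *configuration* is a pair $(L,\Pi)$ with an ordering $e_1,\dots,e_n$ of its matching edges. Call it *basic* if its deviations are $z_1,\dots,z_n$. Then $S=1$. Choose a basic configuration uniformly, and choose $R$ with probability $A_R(L)B_R(\Pi)$.

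Let $A^j$ be $A_R$ averaged over independent uniform slides on $e_{j+1},\dots,e_n$. Choose $J$ independently and uniformly from $\{m+1,\dots,n\}$. For increments of sum zero, set

$$\mathsf A(\Delta)=A^J(L+\Delta)/A^J(L).$$

State coordinates involving an edge beyond $J$ are set to zero. This affects any fixed coordinate with probability $O(1/n)$.

Slides preserve the uniform law on basic configurations. Therefore

$$\mathbb E\,\mathsf A(\Delta)\le\mathbb E\,\frac{S(L+\Delta,\Pi)+\rho}{1+\rho}.\tag{5}$$

For each fixed $\Delta$, this is bounded independently of $n$. The laws of the states are thus tight in the product topology, and we pass to a weakly convergent subsequence. Exchangeability passes to the limit. A repair of total $q$ leaves nonnegative deviations summing to $q-1$, so the right side of (5) tends to zero. This proves part 1.

**The information budget.** In this paragraph, all probabilities and information quantities are conditional on the core edges and their labels. We adapt the argument of Kaced et al. (2018). Writing $p$ for the law of $R$ and its conditional versions,

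$$I(R;L\mid\Pi)+I(R;\Pi\mid L)-I(R;L,\Pi)=\mathbb E\log\frac{A_R(L)B_R(\Pi)\,p(R)}{p(R\mid L)\,p(R\mid\Pi)}.$$

The logarithm is a function of $(R,L)$ plus a function of $(R,\Pi)$. Its mean is unchanged if we make $L$ and $\Pi$ conditionally independent given $R$. Under that law, the mean of the ratio is at most the largest entry of (4). Jensen's inequality gives

$$I(R;L\mid\Pi)+I(R;\Pi\mid L)\le n\log(2-\epsilon)+\log(qn).$$

Let $I_1,I_2$ be subsequential limits of these two terms divided by $n$.

The first term equals $\mathbb E\log(A^n(L)/A^m(L))$. This telescopes, and

$$A^{J-1}(L)/A^J(L)=q^{-1}\sum_t\mathsf A(td_{e_J}).$$

The last ratio is at least $1/q$ and has bounded mean, so its logarithm is uniformly integrable. Exchangeability of $e_{m+1},\dots,e_J$ now gives part 4.

**Slides act independently.** This step is a form of pinning (Montanari, 2008). Fix $\Delta$ of sum zero. By symmetry, we may place $e$ at position $J$. Let $\mathcal F_j$ reveal $R$, $\Pi$, the ordering, and the labels on the first $j$ edges. For $j\ge m$ beyond the support of $\Delta$, put $Y_j=A^j(L+\Delta)/A^j(L)$.

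Let $L^x$ result from sliding $e_j$ until its row label is $x$, and define

$$p_x=\frac{A^j(L^x)}{qA^{j-1}(L)},\qquad p'_x=\frac{A^j(L^x+\Delta)}{qA^{j-1}(L)}.$$

Given $\mathcal F_{j-1}$, the row label is $x$ with probability $p_x$, and then $Y_j=p'_x/p_x$. Also $\sum_xp'_x=Y_{j-1}$. Hence $Y_j$ is a nonnegative supermartingale, with bounded mean by the argument for (5).

The submartingale $e^{-Y_j}$ lies in $[0,1]$, so its expected squared increments sum to at most one. It follows that $Y_J-Y_{J-1}\to0$ in probability. At $j=J$,

$$\sum_x|p'_x-Y_{J-1}p_x|=2\,\mathbb E\big[(Y_{J-1}-Y_J)_+\mid\mathcal F_{J-1},J\big]\longrightarrow0$$

in probability, because the integrand is bounded by the tight variable $Y_{J-1}$.

For the actual label $x$, we have $\mathbb E[1/p_x]\le q$. Moreover, $\mathsf A(td_e)=p_{x+t}/p_x$ and $\mathsf A(\Delta+td_e)=p'_{x+t}/p_x$. Dividing the preceding display by $p_x$ proves part 2 in the limit.

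**Moving the state.** Consider all configurations whose deviations have the residues specified in part 3. Their number does not depend on these residues. When $\Delta=0$, the basic fraction is $\prod_i(1-z_i/q)\ge1/16$, since $1-u\ge4^{-u}$ on $[0,1/2]$.

Give each such configuration and term $R$ the weight $A_RB_R$, divided by the number of basic configurations. Form a state as before. The resulting measure has the stated mass bound and, up to $o(1)$, the stated symmetry. It is tight by the argument for (5).

Adding $\Delta$ injects the basic configurations into this set. After averaging over the slides beyond $J$, multiplication by $\mathsf A(\Delta)$ replaces the weight $A^J(L)B_R$ by $A^J(L+\Delta)B_R$. This proves the inequality at finite $n$. For a slide, use the basic configurations themselves.

Take a diagonal subsequence over the countably many $\Delta$. For bounded continuous $\Phi\ge0$, the integrand on the left is nonnegative and continuous when assigned zero at $\mathsf A(\Delta)=0$. The inequality therefore passes to the limit as a domination of measures. This proves part 3.

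**Scores.** Scramble the columns of $k$ bulk edges by a uniform permutation $\sigma$, obtaining $\widetilde\omega$. We claim

$$H(\sigma\mid\widetilde\omega)\ge\log k!-kI_2.\tag{6}$$

At finite $n$, condition on $L$, the core, and the order of the rows. Before $R$ is observed, the order of the bulk columns is uniform. Let $i_j$ be the mutual information between $R$ and the column of $e_j$, given the later columns. These quantities sum to $I(R;\Pi\mid L)$. Revealing the two inputs in opposite orders is the direct-sum device of Barak et al. (2013).

Restrict the state to the core, the scrambled edges, and $k'$ other bulk edges. By symmetry, place those other edges at positions $J-k'+1,\dots,J$, and the scrambled edges just before them. The restricted scrambled state is determined by the conditioning, $J$, $R$, the columns after the scrambled block, and the scrambled list itself. That list reveals only the set of columns in the block.

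The information about $\sigma$ is therefore at most the sum of the $i_j$ over the block. Averaging over $J$ gives $kI_2+o(1)$. Lower semicontinuity of mutual information, followed by $k'\to\infty$, proves (6).

Now reveal the true partners of the $k$ rows one at a time. Guess each partner among the remaining columns with probabilities proportional to a bounded score. Entropy is at most cross-entropy, so Jensen's inequality gives

$$H(\sigma\mid\widetilde\omega)\le\sum_{j=1}^k\Big(\log\big(\mathbb E\,\Xi_{\rm on}+(j-1)\mathbb E\,\Xi_{\rm off}\big)-\mathbb E\log\Xi_{\rm on}\Big).$$

Combine this with (6), divide by $k$, and let $k\to\infty$. Truncation extends the result to unbounded scores, proving part 5. □

### A.6 A conserved quantity

A *change* $(v:x\to x')$ replaces label $x$ at vertex $v$ by a different label $x'$.

**Lemma 7 (Colors of label changes).** *Every state determines sets $X_v\ni L_v$, a countable abelian group $\Lambda$, and maps $\phi_v:X_v\to\Lambda$, each defined up to an additive constant. Say that a change within $X_v$ has color $\theta$ if*

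$$q\theta=0,\qquad\phi_v(x')-\phi_v(x)=(x'-x)\theta.$$

1. *Each colored change has a positive weight. Weights multiply along successive changes of one color at a vertex. If $\Delta$ has sum zero and consists of changes of one color, then $\mathsf A(\Delta)$ is the product of their weights.*
2. *These data commute with finite permutations of vertices. They agree for $\omega$ and $\omega^\Delta$ when $L+\Delta\in\prod_vX_v$.*
3. *For the random state of Lemma 6, the following holds almost surely on every bulk edge $e=(a,b)$ with labels $x,y$. We have $\mathsf A(td_e)>0$ exactly when $x+t\in X_a$ and $y-t\in X_b$. In that case,*
$$\phi_a(x+t)+\phi_b(y-t)=\phi_a(x)+\phi_b(y).$$

A change has at most one color, because $q$ is prime.

*Proof.* **Copies.** Consider label assignments $M$ that differ from $L$ at finitely many vertices, and write $\mathsf A[M]=\mathsf A(M-L)$. A change $u'$ is a *copy* of a change $u$ at another vertex if $u'$ applies to $L$ and, for some constant $C>0$,

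$$\mathsf A[u'M]=C\,\mathsf A[uM]\qquad\text{whenever both changes apply to }M.$$

Call $u$ *mobile* if both it and its reverse have copies at infinitely many vertices. Let $X_v$ be the set of labels reachable from $L_v$ by mobile changes. From now on, $M$ and all mobile changes stay within these sets.

For a finite multiset $U$ of mobile changes, choose a copy of each member. Use distinct vertices at which $M=L$ and which carry no member of $U$. Apply the copies to $M$, evaluate $\mathsf A$, and divide by the product of their constants. Call the result $\mathsf A[M,U]$. If $u$ applies to $M$, then

$$\mathsf A[M,U+u]=\mathsf A[uM,U],\tag{7}$$

with the same copies of $U$ on both sides. In particular, the choice of a copy of $u$ does not matter.

The same holds if $u$ does not apply to $M$. Let $M'$ agree with $M$ except that $u$ applies to it, and let $P$ be a path of mobile changes from $M'$ to $M$. Using fresh copies for $P$, (7) gives

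$$\mathsf A[M,U+u]=\mathsf A[M',U+u+P]=\mathsf A[uM',U+P].$$

Replacing copies one at a time shows that $\mathsf A[M,U]$ is well defined.

**The group.** Adding a closed walk at one vertex to $U$ leaves $\mathsf A[M,U]$ unchanged. This follows from (7) if the walk starts at the label in $M$. Otherwise, move to its starting label as above.

Assign to $(v:x\to x')$ the formal difference $[v,x']-[v,x]$. Let $\mathcal Z$ be the abelian group generated by these differences, and let $\partial U$ be their sum over $U$. If $\partial U=\partial U'$, then $U$ together with the reverses of $U'$ decomposes into closed walks. The same holds for $U'$ together with its own reverses. Hence $\Psi(\partial U)=\mathsf A[L,U]$ defines a function on $\mathcal Z$. It satisfies $\Psi(0)=1$ and

$$\mathsf A[M,U]=\Psi\Big(\partial U+\sum_v\big([v,M_v]-[v,L_v]\big)\Big).\tag{8}$$

Let $\mathcal N$ consist of those $\zeta\in\mathcal Z$ for which $\Psi(\cdot+\zeta)=\kappa(\zeta)\Psi$ with some $\kappa(\zeta)>0$. This is a subgroup, and $\kappa$ is multiplicative on it. Set $\Lambda=\mathcal Z/\mathcal N$, and let $\phi_v(x)$ be the class of $[v,x]-[v,L_v]$.

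A colored change with difference $\zeta$ has $q\zeta\in\mathcal N$. Give it weight $\kappa(q\zeta)^{1/q}$. For $\Delta$ as in part 1, the total difference $\zeta$ lies in $\mathcal N$. Hence $\mathsf A(\Delta)=\kappa(\zeta)=\kappa(q\zeta)^{1/q}$, which is the product of the weights.

Moving the state changes only finitely many labels, so it preserves mobility. By (8), it translates and rescales $\Psi$. This proves part 2.

**Slides consist of mobile changes.** Fix $t\ne0$. If $\mathsf A(td_e)>0$, Lemma 6(2) shows that $(b:y\to y-t)$ is a copy of $(a:x+t\to x)$. For each bulk row $a$, let $D_a$ be the set of bulk columns carrying a copy of $(a:L_a+t\to L_a)$. Consider the score

$$\Xi_{ab}=1+C\,\mathbf 1\{b\in D_a,\ |D_a|<\infty\}.$$

Exchangeability gives $\Xi_{\rm off}=1$ almost surely. Letting $C\to\infty$ in Lemma 6(5) shows that $D_a$ is almost surely infinite whenever it contains the partner of $a$.

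By Lemma 6(3), almost sure properties also hold for $\omega^{td_e}$. Applying this conclusion there, with $-t$, gives infinitely many copies of the reverse change. Thus the row change is mobile. The argument for the column is symmetric.

Conversely, suppose $x+t\in X_a$ and $y-t\in X_b$. Let $\zeta$ be the total difference of the slide. Choose copies away from $e$. Then Lemma 6(2) and (8) give $\Psi(\cdot+\zeta)=\mathsf A(td_e)\Psi$. Evaluation at $-\zeta$ shows that $\mathsf A(td_e)>0$, and hence $\zeta\in\mathcal N$. □

### A.7 One color has weight above one half

**Shapes.** To apply de Finetti's theorem, we place $\Lambda$ in a fixed space. Given the state, draw a sequence of independent uniform characters of $\Lambda$. Almost surely they embed $\Lambda$ in $(\mathbb R/\mathbb Z)^{\mathbb N}$. The *shape* of $v$ records $X_v$, the embedded differences of $\phi_v$, and the weights of its colored changes.

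By Lemma 7(2), the conditional law of the shapes commutes with permutations and is unchanged by slides of positive value. Exchangeability and the slide case of Lemma 6(3) therefore persist. So do (6) and Lemma 6(5), because the characters reveal nothing about $\sigma$ beyond the scrambled state.

Let $\mathcal E$ record the limiting empirical law of the shapes and labels on bulk edges. Let it also record the shapes and labels on the core and on $e_{m+1}$. Given $\mathcal E$, the data on the later edges are i.i.d. We call these edges *fresh*.

For an $\mathcal E$-measurable color $\theta$, consider lowering a fresh column label by $t$. Let $\lambda(t)$ be the conditional mean of the weight of this change, counted as zero unless it has color $\theta$. Set $\lambda(0)=1$. If $\Delta$ lowers distinct fresh columns by $t_1,\dots,t_k$, with sum zero in $\mathbb Z_q$, Lemma 7(1) gives

$$\mathbb E\big[\mathsf A(\Delta)\,\mathbf 1\{\text{all changes have color }\theta\}\mid\mathcal E\big]=\prod_i\lambda(t_i).\tag{9}$$

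**Lemma 8 (A majority color).** *There are an event $\mathcal G\in\mathcal E$ of probability at least $\eta$ and an $\mathcal E$-measurable color such that, almost surely on $\mathcal G$,*

$$\max_t\lambda(t)\le1,\qquad\frac1q\sum_{t\in\mathbb Z_q}\lambda(t)\ge\frac12+2\eta,\qquad\sum_{t=1}^N\nu(t)\lambda(t)\ge\frac12+\eta.$$

*Proof.* **A score built from shapes.** Let $f_a(x)^2/q$ be the conditional probability of label $x$ given the shape of row $a$, under the limiting empirical law of rows. Define $g_b$ for columns in the same way. These are nonnegative unit vectors supported on $X_a$ and $X_b$. They are almost surely positive at the actual labels. Finite permutations and slides do not affect the empirical laws.

Let $C_{ab}$ be the set defined in Lemma 5 for $\phi_a,\phi_b$. For actual labels $x,y$, put

$$\Xi_{ab}=\mathbf 1_{C_{ab}}(x+y)\,\frac{(f_a*g_b)(x+y)}{f_a(x)g_b(y)}.$$

On a bulk edge, Lemma 7(3) gives $x+y\in C_{ab}$. Writing $W_t=f_a(x+t)g_b(y-t)$, we obtain $\Xi_{\rm on}=\sum_tW_t/(qW_0)\ge1/q$. Lemma 6(3) gives

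$$\mathbb E\,\frac{\sum_t\mathsf A(td_e)}{q\,\Xi_{\rm on}}=\sum_t\mathbb E\Big[\mathsf A(td_e)\frac{W_0}{\sum_uW_u}\Big]\le\sum_t\mathbb E\,\frac{W_{-t}}{\sum_uW_u}=1.$$

By Jensen's inequality and Lemma 6(4), $\mathbb E\log\Xi_{\rm on}\ge-I_1$.

Now take $a=a_{m+1}$ and $b=b_{m+2}$. Average over their conditionally independent labels and apply Lemma 6(5):

$$\mathbb E\,\|\mathbf 1_{C_{ab}}(f_a*g_b)\|_2^2=\mathbb E\,\Xi_{\rm off}\ge e^{-I_1-I_2}\ge\tfrac12+3\eta.$$

The squared norm is at most one. Its conditional mean given $\mathcal E$ is therefore at least $1/2+2\eta$ on an event $\mathcal G$ of probability at least $\eta$. On $\mathcal G$, Lemma 5 shows that $\phi_a$ is affine. Let $\theta$ be its slope.

Lower $jq$ fresh columns by $t$. Equation (9) and Lemma 6(3) give $\mathbb E[\mathbf 1_{\mathcal G}\lambda(t)^{jq}]\le16q(m+jq)$. Letting $j\to\infty$ proves that $\lambda(t)\le1$ on $\mathcal G$.

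**Uniform shifts.** Condition on $\mathcal E$ within $\mathcal G$, and write $\mathbb E_b$ for the average over the column shape. Partition $X_b$ into classes $Y$ on which $\phi_b(y)-y\theta$ is constant. For $c\in C_{ab}$, only one class contributes to $(f_a*g_b)(c)$. Young's inequality gives

$$\mathbb E_b\sum_Y\|g_b\mathbf 1_Y\|_1^2\ge\tfrac12+2\eta.\tag{10}$$

Within a class, the weight of $y\to y'$ has the form $G(y')/G(y)$ with $G>0$. Put $F=g_b^2/G$ on $Y$, and extend both functions by zero. Discard classes on which $g_b$ vanishes. Scale $G$ so that $\|F\|_1=\|G\|_1=:\mu_Y$. Then

$$\lambda(t)=\mathbb E_b\sum_Y\mathbb E_y\,F(y)G(y-t),\qquad\frac1q\sum_t\lambda(t)=\mathbb E_b\sum_Y\mu_Y^2,$$

where $y$ is uniform on $\mathbb Z_q$. Cauchy–Schwarz gives $\mu_Y\ge\|g_b\mathbf 1_Y\|_1$, so (10) proves the second claim. The first claim also gives $\mathbb E_b\sum_Y\mu_Y^2\le1$.

**Small positive shifts.** For every real $\vartheta$,

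$$\sum_t\nu(t)\cos(t\vartheta)\ge-\frac5{H_N},\qquad\Big|\sum_t\nu(t)\sin(t\vartheta)\Big|\le\frac5{H_N}.\tag{11}$$

To see this for $0<|\vartheta|\le\pi$, split $\sum_te^{it\vartheta}/t$ at $t=1/|\vartheta|$. The first part has nonnegative real part and imaginary part of absolute value at most one. By Abel summation, the second has modulus at most $|\vartheta|/|\sin(\vartheta/2)|\le\pi$.

Let $F',G',g'$ be the restrictions of $F,G,g_b$ to the points of $Y$ where $F,G\le K\mu_Y$. The discarded points have density at most $2/K$. With $p_Y=\|g_b\mathbf 1_Y\|_2^2$, we obtain

$$\|g'\|_1^2\ge\|g_b\mathbf 1_Y\|_1^2-\frac{3p_Y}{\sqrt K},\qquad\|F'\|_2\|G'\|_2\le K\mu_Y^2.$$

Put $D(t)=\mathbb E_yF'(y)G'(y-t)$. Its Fourier coefficients have total absolute value at most $K\mu_Y^2$. Also $F'G'=(g')^2$, so

$$\tfrac12\big(D(t)+D(-t)\big)\ge\mathbb E_y\,g'(y)g'(y-t).$$

The right side has nonnegative Fourier coefficients, with sum at most $p_Y$ and constant coefficient $\|g'\|_1^2$. Apply (11) to this function and to the odd part of $D$:

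$$\sum_t\nu(t)D(t)\ge\|g'\|_1^2-\frac5{H_N}\big(p_Y+K\mu_Y^2\big).$$

Sum over classes and average over shapes. Since $\sum_Yp_Y=1$, equations (3) and (10) prove the third claim. □

### A.8 Repairing half of the deviations

Give an edge with a nonzero deviation residue $t$ the color, if any, of the change that raises its column label by $t$. On $\mathcal G$, let $\varphi_t$ be the fraction of the $m_t$ core edges of deviation $t$ that have color $\theta$. This fraction is $\mathcal E$-measurable.

**Core edges are as easy to repair as fresh deviations are to create.** The following count plays the role of Rothvoss's comparison between entries of small and large slack. Fix $t\le N$ and put $k=\lfloor\eta m_t/8\rfloor$.

By Lemma 8, more than half of the residues $u$ have $\lambda(u)\ge\eta$. Two such residues $u,u'$, possibly equal, therefore satisfy $u+u'=-kt$. Fix $u,u'$ with this sum and a possible value $\varphi$ of $\varphi_t$. Let $\mathcal G'\subseteq\mathcal G$ be the event

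$$\lambda(u),\lambda(u')\ge\eta,\qquad\varphi_t=\varphi,\qquad\lambda(t)\ge\varphi+\eta/2.$$

Let $\Delta$ lower $k$ fresh columns by $t$ and two further columns by $u,u'$. In $\omega^\Delta$, those $k$ edges and the $m_t$ core edges all have deviation residue $t$. Let $\mathcal H$ be the set of states in which the $k$ edges share a color that occurs on at most a fraction $\varphi+\eta/8$ of these $m_t+k$ edges.

Suppose $\mathcal G'$ holds and all changes in $\Delta$ have color $\theta$. By Lemma 7(2), exactly $\varphi m_t+k$ of these edges have that color after the move. Thus $\omega^\Delta\in\mathcal H$.

The measure $\mathbb Q_\Delta$ is invariant under permutations of the $m_t+k$ edges. Under a uniform such permutation, any state lands in $\mathcal H$ with probability at most $(\varphi+\eta/8)^{k-1}$. Equation (9) and Lemma 6(3) give

$$\Pr(\mathcal G')\,\eta^2(\varphi+\eta/2)^k\le\mathbb Q_\Delta(\mathcal H)\le16q(m+k+2)(\varphi+\eta/8)^{k-1}.$$

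Since $0\le\varphi\le1$,

$$\Pr(\mathcal G')\le\frac{128\,q(m+k+2)}{\eta^3}\Big(\frac{1+\eta/8}{1+\eta/2}\Big)^k.$$

Here $m<2q$, and $k$ is at least a positive multiple of $q$ depending only on $\epsilon$. There are at most $2Nq^2$ choices of $t,u,\varphi$. For large $q$, the union of these events has probability below $\eta$. Hence, with positive probability, $\mathcal G$ holds and $\varphi_t>\lambda(t)-\eta/2$ for every $t\le N$. On that event, Lemma 8 gives

$$\sum_t\nu(t)\varphi_t\ge\tfrac12+\tfrac\eta2.$$

**A repair of total exactly $q$.** Let $\mathcal D=\{t:\varphi_t\ge\eta/4\}$. Then $\sum_{t\in\mathcal D}\nu(t)\varphi_t\ge1/2+\eta/4$. The multiples of any integer $d\ge2$ have $\nu$-mass at most $1/d$, so $\gcd\mathcal D=1$.

Consider the core edges of color $\theta$ with deviations in $\mathcal D$. Their total deviation $T$ satisfies, for large $q$,

$$2q>T\ge(2q-1)\big(\tfrac12+\tfrac\eta4\big)-N^2\ge\big(1+\tfrac\eta4\big)q.$$

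For each $t\in\mathcal D$, choose a fraction $q/T$ of these edges, rounding down. The chosen total falls short of $q$ by at most $N^2$. Since $\gcd\mathcal D=1$, the shortfall is an integer combination of $\mathcal D$ with coefficients bounded in terms of $N$. Each $t\in\mathcal D$ has $\Omega(q)$ chosen and $\Omega(q)$ unchosen edges, with constants depending only on $\epsilon$. We can therefore adjust the choice to have total exactly $q$.

Let $\Delta$ repair the chosen edges. Its changes all have color $\theta$ and sum to zero modulo $q$. Lemma 7(1) gives $\mathsf A(\Delta)>0$, whereas Lemma 6(1) gives $\mathsf A(\Delta)=0$. This contradiction proves Theorem 3. □
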